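# On the Limits of Closed-Form Formulas for Discrete Age of Information in Non-preemptive G/G/1/1 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. characterized the discrete age of information (AoI) of a bufferless system for general service with preemption, and for geometric service without it. In both cases the average AoI depends on the interarrival time $Y$ only through two moments and two further statistics $\mathbb E[f(Y)]$. We determine how far such formulas extend in the non-preemptive case, for renewal arrivals and i.i.d. service with finite second moments. A formula must cover all interarrival laws, but its functions $f$ may be tailored to the service law. An exact formula with finitely many statistics exists if and only if the service time has a rational generating function, and we find the minimum number of statistics. For service times of at most $D$ slots, two moments and the best $k$ further statistics leave the average AoI undetermined by a worst-case factor $\Theta(D^{1/(2k+3)})$, with absolute constants. For deterministic service of $D$ slots, two moments determine it within a factor $4/3$, and $o(\log D)$ further statistics give no asymptotic improvement.

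## I. Introduction

A monitor that acts on remote measurements needs them to be recent. Age of information (AoI), introduced in [1] and surveyed in [2], quantifies this need. Much of its analysis aims at closed-form expressions, because they tell the designer which few features of the traffic have to be measured.

For the discrete time bufferless system with arbitrary interarrival time $Y$, Zhang et al. [3] derived the probability generating function (PGF) of AoI. The service time $S$ is arbitrary in their preemptive model and geometric in their non-preemptive model. Both average AoIs depend on $Y$ only through $\mathbb E[Y]$, $\mathbb E[Y^2]$ and two more numbers of the form $\mathbb E[f(Y)]$. We call such a number a *statistic*.

The aim of this paper is to find how far the non-preemptive formula can be extended. We allow the two moments and any $k$ further statistics, combined in any way. Their *gap* is the supremum of the ratio between the average AoIs of two interarrival laws on which they agree. For $\mathbb E[S^2]<\infty$ we prove the following.

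- Finitely many statistics give an exact formula if and only if the PGF of $S$ is rational. We determine the minimum number (Theorem 1).
- In the worst case over service laws bounded by $D$, the smallest gap is $\Theta(D^{1/(2k+3)})$. Values of the PGF of $Y$ attain this order (Theorem 2).
- A constant gap for these laws therefore needs $\Omega(\log D)$ statistics. Gap $1+\varepsilon$ is possible with $O(\varepsilon^{-2}\log^6D)$ statistics (Theorem 3).
- For $S\equiv D$ and $k=o(\log D)$, the smallest gap tends to exactly $4/3$ (Theorem 4).

Earlier work on this queue gives expressions and bounds. Soysal and Ulukus [4] wrote the continuous time average AoI using infinite sums over convolution powers of $Y$. Champati et al. [5] studied its distribution. The closest work is by Cao [6], who treated discrete G/G/1/$C$ queues. He proved that when one input has a rational PGF, the mean and finitely many PGF values and derivatives of the other input determine each value of the AoI's PGF. The sufficiency of rationality is thus known, and our contribution to Theorem 1 is necessity and the exact count. For nonrational inputs Cao caps the service time, which uses a number of interarrival probabilities linear in the cap. He also notes that the mean and finitely many initial probabilities of $S$ need not determine the AoI distribution.

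Gaps left by moment information were studied for waiting times by Whitt [7], Gupta et al. [8], and Gupta and Osogami [9]. Our lower bounds hold for arbitrary statistics, and we know of no earlier bounds of this kind for AoI. Perturbing an input within the kernel of the measurements is a standard idea of information-based complexity [10].

Section II describes the model. Sections III and IV treat exact and approximate formulas. Section V considers special service laws, and Section VI concludes.

## II. System Model and Problem Formulation

Interarrival and service times form independent i.i.d. sequences of positive integers with finite second moments. Their PGFs are $Y(z)$ and $S(z)$. As in [3], packets arrive at the beginning of a slot, while completions and AoI are recorded at its end. A packet that finds the server busy is discarded. Define

$$\mu=\mathbb E[Y],\qquad a=\frac{\mathbb E[Y^2]}{\mu},\qquad s_n=\Pr\{S>n\},$$

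$$U(z)=\frac1{1-Y(z)}=\sum_{n\ge0}u_nz^n,\qquad W(z)=\sum_{n\ge0}u_ns_nz^n .$$

Here $u_n$ is the probability of an arrival at time $n$, given one at time $0$.

We recall the known AoI expressions (compare [4, Theorem 1] and [6]). If a packet with service time $S$ is admitted at time $0$, the next admission occurs at the first arrival time $G\ge S$. Between the two deliveries, the AoI takes the values $S,\dots,G+S_+-1$, where the next service time $S_+$ is independent of $G$. Averaging over these intervals gives the PGF $S(z)(1-G(z))/((1-z)\mathbb E[G])$. Telescoping $1-z^G$ over the arrivals before time $S$ gives $1-G(z)=(1-Y(z))W(z)$. Hence $\mathbb E[G]=\mu W(1)$, and the PGF and mean of AoI are

$$H(z)=S(z)\,\frac{1-Y(z)}{\mu(1-z)}\,\frac{W(z)}{W(1)},\tag{1}$$

$$\overline\Delta(Y)=\mathbb E[S]+\frac{\mathbb E[G^2]}{2\mathbb E[G]}-\frac12=\mathbb E[S]+\frac{a-1}2+R,\qquad R=\frac{W'(1)}{W(1)}.\tag{2}$$

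Let $N(t)=\sum_{n<t}u_n$ be the expected number of arrivals in $[0,t)$. Then

$$R=\frac{\mathbb E\big[\sum_{t=1}^{S-1}(N(S)-N(t))\big]}{\mathbb E[N(S)]}.\tag{3}$$

Any interval of $t$ slots contains at most $N(t)$ arrivals in expectation, as one sees by restarting at its first arrival.

**Definition 1.** A *$k$-family* $F$ consists of arbitrary real functions $f_1,\dots,f_k$ on the positive integers. Two laws $Y,\tilde Y$ *match* if they give the same expectations to $y,y^2,f_1,\dots,f_k$. Put

$$\Gamma(S,F)=\sup\frac{\overline\Delta(Y)}{\overline\Delta(\tilde Y)},\qquad \Gamma_k(S)=\inf_{k\text{-families }F}\Gamma(S,F),$$

where the supremum is over matching laws with finite support. Let $\kappa(S)$ be the least $k$ for which some $k$-family has $\Gamma(S,F)=1$, with $\kappa(S)=\infty$ if there is none.

Thus $\Gamma(S,F)=1$ says exactly that average AoI is some function of the two moments and the $k$ statistics. In general, any positive estimate computed from them has worst-case multiplicative error at least $\sqrt{\Gamma(S,F)}$. Requiring finite support only strengthens the lower bounds, and our upper bounds do not use it. A tilde always marks a quantity belonging to $\tilde Y$.

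For comparison, differentiating [3, Theorem 1] gives the preemptive average AoI

$$\frac{a-1}{2}+\frac{\mathbb E[\min(Y,S)]}{\Pr\{S\le Y\}}$$

when $\Pr\{S\le Y\}>0$. With preemption, therefore, $k=2$ is exact for every service law.

## III. Formulas With Finitely Many Statistics: Exact Case

For a summable sequence $b$ and a power series $A=\sum A_nz^n$ with bounded coefficients, write $b[A]=\sum b_nA_n$. With $b_n=ns_n$ we have $R=b[U]/s[U]$. A perturbation of $Y$ might conceivably change both terms while always preserving their ratio. The next lemma excludes this.

**Lemma 1.** *Let $b$ be a nonzero summable real sequence with $b_0=0$, and put $R_b(Y)=b[U]/s[U]$. Let $h$ be a real polynomial with $h(0)=h(1)=0$. Suppose that $R_b(Y)=R_b(\tilde Y)$ whenever $Y,\tilde Y$ are finitely supported laws and $\tilde Y(z)-Y(z)$ is a scalar multiple of $h(z)$. Then*

$$s[z^nh]=b[z^nh]=0\qquad\text{for all }n\ge0.$$

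*Proof.* We first derive a polynomial identity. Fix $M\ge\deg h$. Let $Y(z)=\sum_{y=1}^M c_yz^y$ have positive coefficients and $Y(1)<1$. For small $|\epsilon|$, the same holds for $Y+\epsilon h$. Complete both to probability laws by placing the missing mass at one integer, and let that integer tend to infinity. Renewal probabilities are at most $1$, so dominated convergence gives $R_b(Y+\epsilon h)=R_b(Y)$. Since $\mathrm dU/\mathrm d\epsilon=hU^2$,

$$s[U]\,b[hU^2]=b[U]\,s[hU^2].\tag{4}$$

Let $\|\cdot\|$ be the sum of absolute values of coefficients. Both sides of (4) are analytic in $Y$ on the ball $\{Y(0)=0,\ \|Y\|<1\}$. The identity therefore extends to all polynomials in this ball, and then by continuity to the whole ball. Every polynomial $U$ with $U(0)=1$ and $\|U-1\|<1/2$ equals $1/(1-Y)$ for some $Y$ in the ball. As (4) is a homogeneous cubic identity in the coefficients of $U$, it holds for every polynomial $U$.

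On polynomials of degree at most $M$, with $M$ large, $s$ and $b$ are nonproportional linear forms. By unique factorization there is a linear form $\ell$ with

$$s[hU^2]=s[U]\ell[U],\qquad b[hU^2]=b[U]\ell[U].$$

This form is unique, so it is consistent as $M$ grows. Polarization gives, for all polynomials $A,B$,

$$2b[hAB]=b[A]\ell[B]+b[B]\ell[A],\qquad 2s[hAB]=s[A]\ell[B]+s[B]\ell[A].\tag{5}$$

It suffices to prove $\ell=0$. Put $\lambda=\ell[1]$ and $g=2h-\lambda$. Taking $B=1$, and using $b[1]=0$ and $s[1]=1$, we get

$$b[gA]=0,\qquad s[gA]=\ell[A].\tag{6}$$

Hence (5) becomes

$$\lambda b[AB]=b[A]\ell[B]+b[B]\ell[A],\tag{7}$$

$$\lambda s[AB]+\ell[AB]=s[A]\ell[B]+s[B]\ell[A].\tag{8}$$

If $\lambda=0$, then (7) gives $b[A]\ell[A]=0$ for all $A$, so $\ell=0$.

Suppose $\lambda\ne0$. Replacing $A$ by $gA$ in (7) gives $\ell[gA]=0$. The same replacement in (8) then gives $\lambda\ell[AB]=\ell[A]\ell[B]$. Thus $\ell[A]=\lambda A(q)$ with $q=\ell[z]/\lambda$. Equations (7) and (8) now say that $b[A]$ and $s[A]-A(q)$ obey the product rule at $q$. Consequently

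$$b[A]=c_1A'(q),\qquad s[A]=A(q)+c_2A'(q)$$

for constants $c_1\ne0$ and $c_2$. From $\ell[g]=b[g]=0$ we obtain $g(q)=g'(q)=0$, so $s[g]=0$. But (6) gives $s[g]=\lambda$, a contradiction. ∎

**Theorem 1.** *Let $\mathbb E[S^2]<\infty$. Then $\kappa(S)$ is finite if and only if $S(z)$ is rational. If $S(z)=P(z)/Q(z)$ in lowest terms and $Q$ has $r$ distinct complex zeros, then*

$$\kappa(S)=\max\{\deg P-1,\ \deg Q\}+r.\tag{9}$$

*If $S(z)$ is not rational, then there is also no $z\in(0,1)$ for which finitely many statistics determine $H(z)$ for all finitely supported $Y$.*

*Proof.* For $S\equiv1$ we have $W=1$, and both sides of (9) vanish. Otherwise $b_n=ns_n$ is nonzero and summable. Let $V$ be the span of the functions $y\mapsto s_{y+n}$ and $y\mapsto b_{y+n}$ on $y\ge1$, for $n\ge0$.

Suppose a $k$-family has gap $1$. Let $h=\sum_{y\ge1}h_yz^y$ be a polynomial whose coefficient sequence is orthogonal to $1,y,y^2,f_1,\dots,f_k$. By (2), Lemma 1 applies, so this sequence is orthogonal to $V$. A linear form vanishing on the common kernel of finitely many forms lies in their span. Therefore

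$$V\subseteq\operatorname{span}\{1,y,y^2,f_1,\dots,f_k\}.$$

Functions in $V$ tend to zero, so $V$ contains no nonzero polynomial. It follows that $\dim V\le k$. In particular the shifts of $s$ are linearly dependent, and $\sum s_nz^n=(1-S(z))/(1-z)$ is rational.

Conversely, let $S(z)$ be rational, with poles $1/q_i$ of orders $\nu_i$ for $1\le i\le r$. Then $|q_i|<1$. The function

$$\sum_{y\ge1}s_yz^{y-1}=\frac{1-S(z)/z}{1-z}$$

has the same finite poles with the same orders. Put $\nu_0=\max\{\deg P-1-\deg Q,0\}$. The polynomial part of this function has degree $\nu_0-1$, and is absent if $\nu_0=0$. Hence

$$s_y=e_y+\sum_{i=1}^rp_i(y)q_i^y,\qquad \deg p_i=\nu_i-1,$$

where $e$ is supported on $\{1,\dots,\nu_0\}$ and $e_{\nu_0}\ne0$ if $\nu_0>0$. Multiplication by $y$ raises each $\deg p_i$ by one and preserves the support of $e$.

These components lie in distinct generalized eigenspaces of the shift, so polynomials in the shift separate them. Thus the complexification of $V$ has a basis consisting of the indicators of $1,\dots,\nu_0$ and the functions $y^jq_i^y$ with $0\le j\le\nu_i$. Its dimension $\nu_0+\deg Q+r$ is the right side of (9).

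Take a basis of $V$ as the family. If $Y,\tilde Y$ match and $h=\tilde Y(z)-Y(z)$, then $\tilde U-U=hU\tilde U$. Therefore

$$s[\tilde U-U]=\sum_{n\ge0}(U\tilde U)_n\,s[z^nh]=0,$$

and likewise $b[\tilde U-U]=0$. The rearrangement is valid because $(U\tilde U)_n\le n+1$ and $s,b$ decay geometrically. Hence $R=\tilde R$, which proves (9).

For the last assertion, suppose finitely many statistics determine $H(z)$ at some $z\in(0,1)$. Add the function $z^y$ to the family. By (1), the statistics now determine $1-W(z)/W(1)$, which is $R_b$ for $b_n=(1-z^n)s_n$. Lemma 1 again shows that the shifts of $s$ span a finite-dimensional space, so the PGF of $S$ is rational. ∎

## IV. Formulas With Finitely Many Statistics: Approximate Case

We first estimate average AoI by truncated means. Define

$$m(t)=\mathbb E[\min(Y,t)],\qquad J=\mathbb E\Big[\frac S{m(S)}\Big],\qquad \Psi=a+\frac{\mathbb E[S^2]}{\mu J}.$$

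Jensen's inequality under the size-biased law of $Y$ gives

$$m(t)\ge\mathbb E\Big[\frac{Yt}{Y+t}\Big]\ge\frac{\mu t}{t+a}.\tag{10}$$

**Lemma 2.** *We have $\Psi/8\le\overline\Delta\le4\Psi$ and $\mathbb E[SN(S)]\le8\overline\Delta\,\mathbb E[N(S)]$.*

*Proof.* Truncating interarrival times at $t$ does not change the number of steps needed to reach $t$, and the truncated walk stops in $[t,2t)$. Wald's identity gives Erickson's bounds [11],

$$t\le m(t)N(t)\le2t.$$

Hence $\mu J\le\mathbb E[G]\le2\mu J$. Also $\mu N(t)\le2(t+a)$ by (10).

Put $x=\mathbb E[S^2]/\mathbb E[G]$, so that $\Psi/2\le a+x\le\Psi$. Since $G\ge S\ge1$, the two forms of (2) give $\overline\Delta\ge x/2$ and $\overline\Delta\ge a/2$. Thus $\overline\Delta\ge(a+x)/4\ge\Psi/8$. Next,

$$R\le\frac{\mathbb E[SN(S)]}{\mathbb E[N(S)]}\le\frac{2\mathbb E[S^2]+2a\mathbb E[S]}{\mathbb E[G]}\le2(x+a)\le8\overline\Delta .$$

Finally, $\mathbb E[G]\le2(\mathbb E[S]+a)$ implies $2x\ge\mathbb E[S]^2/(\mathbb E[S]+a)\ge\mathbb E[S]-a$. Substituting in (2) gives

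$$\overline\Delta\le(2x+a)+a/2+2(x+a)\le4\Psi.\qquad∎$$

The next lemma says that $k$ statistics cannot control $k+1$ separated scales. At some scale, all the mass can be removed unnoticed while the masses elsewhere at most double.

**Lemma 3.** *Let $\rho\ge4$ be an integer. Put $K=k+1$, $t_j=\rho^{2j-1}$ and $L=\rho^{2K}$. For every $k$-family there are an index $i\in\{1,\dots,K\}$ and a signed measure $h$ on $\{1,t_1,\dots,t_K,L,2L\}$, orthogonal to $1,y,y^2,f_1,\dots,f_k$, such that*

$$h_{t_i}=\rho^{-i},\qquad |h_{t_j}|\le\rho^{-j},\qquad |h_1|\le2/\rho,\qquad |h_L|,|h_{2L}|\le4\rho^{-K-1}.\tag{11}$$

*Moreover, let $v$ be a nonnegative measure on this set with $v_{t_i}=0$, $v_{t_j}\le2^{1+|j-i|}\rho^{-j}$, $v_1\le4/\rho$ and $v_L,v_{2L}\le8\rho^{-K-1}$. Then*

$$\sum_yv_y\min(y,t_i)\le36\rho^{i-2}.\tag{12}$$

*Proof.* There are $k+4$ points and $k+3$ homogeneous constraints, so a nonzero $h$ exists. It cannot vanish at every $t_j$, because a measure on three points that annihilates all quadratics is zero. Choose $i$ maximizing $\rho^j|h_{t_j}|$ and rescale so that $h_{t_i}=\rho^{-i}$.

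On $1\le t\le L$, the Lagrange basis quadratics for the nodes $1,L,2L$ are bounded in absolute value by $1$, $2t/L$ and $2t/L$, respectively. Orthogonality to them gives

$$|h_1|\le\sum_j\rho^{-j}\le\frac2\rho,\qquad |h_L|,|h_{2L}|\le\frac2L\sum_j\rho^{j-1}\le4\rho^{-K-1}.$$

For (12), note that $\rho^{-j}\min(t_j,t_i)=\rho^{i-1-|j-i|}$. The points $t_j$ therefore contribute at most $4\rho^{i-1}\sum_{d\ge1}(2/\rho)^d\le16\rho^{i-2}$. The point $1$ contributes at most $4\rho^{i-2}$. The points $L,2L$ contribute at most $16\rho^{2i-K-2}\le16\rho^{i-2}$. ∎

**Theorem 2.** *For all integers $k\ge0$ and $D\ge1$,*

$$\frac{1}{20000}\,D^{1/(2k+3)}\ \le\ \sup_{S\le D}\Gamma_k(S)\ \le\ 64\,D^{1/(2k+3)}.$$

*The upper bound holds simultaneously for all $S\le D$ with the PGF values $Y(1-D^{-2j/(2k+3)})$, $1\le j\le k$, as the statistics.*

*Proof.* **Lower bound.** Put $\rho=\lfloor D^{1/(2k+3)}\rfloor$. Since $\Gamma_k\ge1$, we may assume $\rho\ge4$. Use the notation of Lemma 3, and set $T=\rho^{2K+1}\le D$. Let the law of $S$ be proportional to the weights

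$$p_{t_j}=\rho^{-j}\quad(1\le j\le K),\qquad p_T=\rho^{-K-2}.$$

Given any $k$-family, take $i$ and $h$ from Lemma 3. Put $\omega_j=2^{\min(|j-i|,\,K-j)}$ and define

$$w_1=2/\rho,\qquad w_{t_j}=\omega_j\rho^{-j},\qquad w_L=w_{2L}=4\rho^{-K-1},\qquad \tilde w=w-h .$$

By (11), $0\le\tilde w\le2w$ and $\tilde w_{t_i}=0$. The two measures have equal total mass, and normalizing them gives matching laws $Y,\tilde Y$.

For $v\in\{w,\tilde w\}$, write

$$m_v(t)=\sum_yv_y\min(y,t),\qquad J_v=\sum_t\frac{p_t\,t}{m_v(t)},\qquad M_v=\sum_yv_yy^2 .$$

Let $\sigma=\sum_tp_tt^2$, so $\sigma\ge p_TT^2=\rho^{3K}$. The normalizing constants and the common mean cancel, leaving

$$\frac{\Psi}{\tilde\Psi}=\frac{M_w+\sigma/J_w}{M_{\tilde w}+\sigma/J_{\tilde w}}.\tag{13}$$

We have $p_{t_j}t_j=\rho^{j-1}$ and $m_w(t_j)\ge\omega_j\rho^{j-1}$. Also $p_TT=\rho^{K-1}\le m_w(T)$. Hence

$$J_w\le1+\sum_j\omega_j^{-1}\le1+\sum_j\big(2^{-|j-i|}+2^{-(K-j)}\big)\le6.$$

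For $\tilde w$, keeping only the term $t=t_i$ and applying (12) gives $J_{\tilde w}\ge\rho/36$. Furthermore,

$$M_{\tilde w}\le2\Big(\frac2\rho+\sum_j2^{K-j}\rho^{3j-2}+20\rho^{3K-1}\Big)\le42\rho^{3K-1}\le\frac{42\sigma}\rho .$$

The denominator of (13) is thus at most $78\sigma/\rho$. Lemma 2 yields

$$\frac{\overline\Delta(Y)}{\overline\Delta(\tilde Y)}\ge\frac{\rho}{32\cdot78\,J_w}.\tag{14}$$

The lower bound follows from $J_w\le6$ and $\rho\ge\frac45D^{1/(2k+3)}$.

**Upper bound.** Now put $\rho=D^{1/(2k+3)}$ and $\tau_j=\rho^{2j}$ for $0\le j\le k$. For $\tau\ge1$,

$$\tfrac12\min(1,y/\tau)\le1-(1-1/\tau)^y\le\min(1,y/\tau).$$

Laws that match on the stated PGF values therefore satisfy $m(\tau_j)\le2\tilde m(\tau_j)$. This includes $j=0$, since $m(1)=\tilde m(1)=1$.

Every $t\in[1,\rho^{2k+1}]$ is within a factor $\rho$ of some $\tau_j$. For both laws, $m(t)$ is nondecreasing and $m(t)/t$ is nonincreasing. Hence, on this interval,

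$$m(t)\le2\rho\,\tilde m(t).\tag{15}$$

If $a\le D/\rho=\rho^{2k+2}$, then (10) extends (15) to all larger $t$, because $m(t)\le\mu\le(1+a/t)\tilde m(t)$. Thus $\tilde J\le2\rho J$ and $\Psi\le2\rho\tilde\Psi$.

If $a>D/\rho$, then $\mu J\ge\mathbb E[S]$ and $S\le D$ give $\Psi\le a+D\le2\rho a\le2\rho\tilde\Psi$. In both cases Lemma 2 bounds the gap by $64\rho$. ∎

**Remark 1.** Choosing the statistics adaptively changes the lower bound by at most a factor of order $k+2$. For $D\ge4^{2k+3}$, take $\omega_j=1$ in the construction. Then $Y$ does not depend on the family, and (14) holds with $J_w\le k+2$. So even $k$ statistics chosen with full knowledge of this $Y$ are matched by a law whose average AoI is smaller by a factor $\Omega(D^{1/(2k+3)}/(k+2))$. This covers formulas that evaluate $Y(z)$ at $k$ points depending on $Y$.

By Theorem 2, any fixed gap larger than $64$ requires $\Theta(\log D)$ statistics in the worst case. We next show that a polylogarithmic number still suffices for a gap close to $1$.

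We use the Johnson–Lindenstrauss lemma [12] in the following form. Given $M\ge2$ Euclidean vectors and $0<\delta<1$, there is a linear map $\Pi$ into dimension $O(\delta^{-2}\log M)$ such that every pair $\xi,\zeta$ of them satisfies

$$|\langle\Pi\xi,\Pi\zeta\rangle-\langle\xi,\zeta\rangle|\le\delta\|\xi\|_2\|\zeta\|_2 .$$

Its use below is the known low-rank approximation of the greater-than matrix; see [13].

**Theorem 3.** *For $D\ge2$ and $0<\varepsilon\le1$, there is a family $F$ of $O(\varepsilon^{-2}\log^6D)$ functions such that $\Gamma(S,F)\le1+\varepsilon$ for every $S\le D$.*

*Proof.* Put $\beta=\lceil\log_2D\rceil$ and $\eta=\varepsilon/(36\beta)$. Consider the integer blocks $I_j=[2^j,2^{j+1})$ for $0\le j<\beta$.

Fix $j$, and index coordinates by the dyadic subintervals of $I_j$. For $y\in I_j$, let $\xi_y$ indicate the intervals containing $y$. For $n\in I_j$, let $\zeta_n$ indicate a partition of $\{y\in I_j:y>n\}$ into at most $\beta$ dyadic intervals. These vectors have squared norm at most $\beta$, and $\langle\xi_y,\zeta_n\rangle=\mathbf 1\{y>n\}$.

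Choose $\Pi$ with $\delta=\eta/\beta$. Put in $F$ the function $\mathbf 1_{I_j}(y)$ and the coordinates of $\mathbf 1_{I_j}(y)\Pi\xi_y$. Over all blocks this uses $O(\beta^4/\eta^2)=O(\beta^6/\varepsilon^2)$ functions. Matching laws have equal block masses and satisfy

$$|\Pr\{Y>n\}-\Pr\{\tilde Y>n\}|\le2\eta\Pr\{Y\in I_j\}\qquad(n\in I_j).$$

Divide $\tilde U-U=(\tilde Y-Y)U\tilde U$ by $1-z$ and compare coefficients. This gives

$$\tilde N(t)-N(t)=\sum_{n+l+l'=t-1}\big(\Pr\{Y>n\}-\Pr\{\tilde Y>n\}\big)u_l\tilde u_{l'}.$$

Terms with $n=0$ vanish, as do those in blocks of zero mass. Fix $l'$ and a block $I_j$ of positive mass. As $n$ ranges over $I_j$, the corresponding $u_l$ sum to at most $N(2^j)\le1/\Pr\{Y\ge2^j\}\le1/\Pr\{Y\in I_j\}$. Therefore

$$|\tilde N(t)-N(t)|\le\theta\tilde N(t)\quad(t\le D),\qquad \theta=2\eta\beta=\varepsilon/18.$$

By (3) and Lemma 2,

$$(1-\theta)R\le\tilde R+2\theta\,\frac{\mathbb E[S\tilde N(S)]}{\mathbb E[\tilde N(S)]}\le\tilde R+16\theta\,\overline\Delta(\tilde Y).$$

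The other terms of (2) are nonnegative and agree for the two laws. So the gap is at most $(1+16\theta)/(1-\theta)\le1+\varepsilon$. ∎

## V. Average AoI for Several Special Service Laws

**Corollary 1.** *With all geometric parameters in $(0,1)$, the number of statistics needed beyond the two moments is as follows.*

| Service law | $\kappa(S)$ |
|---|---|
| Geometric | $2$ |
| Sum of $n$ i.i.d. geometric variables | $n+1$ |
| Mixture of $n$ distinct geometric laws, with positive weights | $2n$ |
| Any law with largest value $D$ | $D-1$ |
| One plus a Poisson variable of positive mean | $\infty$ |
| Power-law tail with finite second moment | $\infty$ |

*Moreover, $\kappa(S)\le2$ if and only if $S\le3$, or $s_n=cq^n$ for all $n\ge1$ with some $c>0$ and $0<q<1$.*

*Proof.* The first four rows follow from (9). The last two PGFs are not rational: one is $ze^{\lambda(z-1)}$, and the other has coefficients that do not decay geometrically. By (9), $\kappa(S)\le2$ means either $\deg Q=0$ and $\deg P\le3$, or $\deg Q=1$ and $\deg P\le2$. These are the two stated classes. ∎

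Thus the two statistics $Y(1-\gamma)$ and $Y'(1-\gamma)$ in [3, Corollary 2], where $\gamma$ is the geometric service parameter, cannot be replaced by one. An equally short formula exists only for the laws just described.

For deterministic service we can also find the sharp limiting gap.

**Theorem 4.** *Let $S\equiv D$. For every $k\ge0$,*

$$\frac43-65\,D^{-1/(4k+6)}\ \le\ \Gamma_k(S)\ \le\ \Gamma_0(S)\ \le\ \frac{4D-2}{3D-1}\ <\ \frac43 .$$

*In particular, $\Gamma_k(S)\to4/3$ as $D\to\infty$ whenever $k=o(\log D)$.*

*Proof.* **Upper bound.** Put $d=(D-1)/2$ and $\alpha=(a-1)/2$. Since $N(D)\le N(t)+N(D-t)$, pairing $t$ with $D-t$ in (3) gives $0\le R\le d$. Together with $G\ge D$, the two forms of (2) give

$$D+\max(\alpha,d)\le\overline\Delta\le D+\alpha+d.$$

The ratio of these bounds is at most $1+d/(D+d)=(4D-2)/(3D-1)$.

**Lower bound.** Put $\rho=\lfloor D^{1/(2k+3)}\rfloor$ and $\delta=\rho^{-1/2}$. The claim is trivial if $\rho<4$. Otherwise take $i,h$ from Lemma 3, and let $h^+,h^-$ be the positive and negative parts of $h$. Add to each an atom of mass $c=\delta\rho^{-i}$ at $D-t_i$, and normalize. The resulting laws $Y^+,Y^-$ match.

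We have $L\le D/\rho$ and $t_i\le D/\rho^2$, so $D-t_i>2L$. Call an interarrival time *long* if it equals $D-t_i$, and *short* otherwise. Starting from an admission, let $X$ be the sum of the short times before the second long one. Under $Y^\pm$, a short value $y$ occurs in this sum $2h_y^\pm/c$ times in expectation.

Under $Y^-$, the first long time usually ends just before the server becomes free. Indeed, truncating the summands at $t_i$ and applying Markov's inequality and (12) gives

$$\Pr\{X\ge t_i\}\le\frac{2\cdot36\rho^{i-2}}{c\,t_i}=72\delta .$$

If $X<t_i$, every arrival before the end of the second long time is discarded, so $G\ge2(D-t_i)$. Hence $\mathbb E[G]\ge2D(1-73\delta)$, and (2) gives

$$\overline\Delta(Y^-)\ge D+\tfrac12\mathbb E[G]-\tfrac12\ge D(2-74\delta).$$

Under $Y^+$, all interarrival times are less than $D$, so $G<2D$. A time $t_i$ precedes the first long time except with probability $c/(c+\rho^{-i})\le\delta$. When it does, the first long time ends in $[D,D+X]$, so $G\le D+X$. By (11),

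$$\mathbb E[X]\le\frac2c\Big(\frac2\rho+2\rho^{K-1}+12\rho^{K-1}\Big)\le30\delta L\le8\delta D.$$

Thus $\mathbb E[G-D]\le9\delta D$. Since $D\le G<2D$,

$$\frac{\mathbb E[G^2]}{\mathbb E[G]}=D+\frac{\mathbb E[G(G-D)]}{\mathbb E[G]}\le D+18\delta D,$$

and $\overline\Delta(Y^+)\le D(\frac32+9\delta)$. The gap is therefore at least

$$\frac{2-74\delta}{3/2+9\delta}\ge\frac43-58\delta.$$

Finally, $\delta\le\sqrt{5/4}\,D^{-1/(4k+6)}$. ∎

## VI. Conclusion

With preemption, two moments and two further statistics of the interarrival time give the average AoI for every service law. Without preemption, finitely many statistics suffice exactly when the service PGF is rational. For service bounded by $D$, the best $k$ further statistics leave a worst-case gap of order $D^{1/(2k+3)}$, so no fixed number gives a uniform constant-factor approximation. These bounds concern the information a formula uses, not its running time. We have not optimized the constants. For small fixed $\varepsilon$, the number of statistics needed for gap $1+\varepsilon$ lies between orders $\log D$ and $\log^6D$, and we leave its exact order open.
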